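\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,vlined,algo2e]{algorithm2e}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal Additive Shares for Summation by Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ishai et al.\ (FOCS 2006) obtain secure $n$-party summation in $\ZZ_q$ by having each party send $k$ uniformly random additive shares of its input to a shuffler. Balle et al.\ (2019) built a differentially private protocol on this scheme and worked out its constants. It is now known to give about $\frac k2\log n$ bits of statistical security. These analyses leave the distribution of the shares untouched. We ask which distribution is best.

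The uniform one is not. For every fixed $q$, the best distribution gives
$\frac{k-2}{2}\log n+\frac k2\log\bigl(1+\frac{\min(k,n)}{\log n}\bigr)+O_q(k)$
bits of security, and the leading term is the same whenever $\log q=n^{o(1)}$ and $k\gg\log_n(nq)$. At security level $\sigma=n^{\alpha}$ this divides the number of messages by $1+\min(\alpha,1)-o(1)$. For $\alpha\le1$ no protocol does asymptotically better, whatever its messages and analyzer. For two parties adding bits and odd $k$ we find an exactly optimal distribution. It is given by the Butterworth polynomial and yields $1.6825\ldots$ bits of security per message, where uniform shares yield one.
\end{abstract}

\section*{A remark on earlier work}
Balle et al.~\cite{bbgn} tracked the constants in the proof of Ishai et al.~\cite{ikos} and found that about $\sigma+\frac52\log q+\log n$ uniform shares give $\sigma$ bits of security. The same authors~\cite{improved} and Ghazi et al.~\cite{gmpv} then reduced this to $O(1+(\sigma+\log q)/\log n)$. In~\cite{improved} the term involving $\sigma$ is $(2+o(1))\sigma/\log n$. Ghazi et al.\ also proved that every perfectly correct protocol with $n>2$ has $\sigma\le5k\log(10nk)$. To our knowledge these are the best published bounds on the number of messages. We improve both: our protocol passes a limit that no analysis of uniform shares can pass, and for $k\le n$ we replace the coefficient $5$ by the optimal $\frac12+o(1)$.

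Several ingredients have precedents. Messages drawn independently of the input, which do not affect the final sum, are used for differential privacy in~\cite{gkmps}. Generating functions are used for shuffle model lower bounds in~\cite{pure}. Our random choice of multipliers follows the usual construction of small-bias sets~\cite{ar}. Our impossibility results are inequalities for norms of products of polynomials, in the tradition of~\cite{bst,boyd}. In particular, the exponential rate in our two-party lower bound is a constant found by Boyd~\cite{boyd}.

\section{Preliminaries}

Logarithms written $\log$ are binary. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and a subscript $q$ permits dependence on $q$. Throughout, $n,q\ge2$ and
\[
\kappa=\min(k,n),\qquad \lambda=\log(nq),\qquad N=\lceil n/2\rceil .
\]

\paragraph{The model.}
A protocol consists of a local randomizer $\mathcal R:\ZZ_q\to\mathbb Y^k$, with $\mathbb Y$ finite, and an analyzer. Each party applies $\mathcal R$ independently to its input. The analyzer's \emph{view} is the multiset of all $nk$ messages. We write $\Delta$ for the largest statistical distance between the views of two input vectors with equal sums. As in~\cite{bbgn}, the protocol is \emph{$\sigma$-secure} if $\Delta\le2^{-\sigma}$.

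A \emph{sharing protocol} is one in which $\mathbb Y=\ZZ_q$ and the entries of $\mathcal R(x)$ always add up to $x$. Its analyzer just adds what it receives. Our object of study is $\sigma^*(n,k,q)$, the supremum of $\log(1/\Delta)$ over sharing protocols. It is nondecreasing in $k$, because a party can append the share $0$.

\paragraph{Generating polynomials.}
Take a variable $z_y$ for each $y\in\mathbb Y$, and for a multiset $S$ let $z^S=\prod_{y\in S}z_y$. We identify the law of a random multiset $S$ with the polynomial $\EE z^S$. Let $\norm{P}$ be the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative, distributions have norm $1$, and statistical distance is half the norm of the difference. If $P$ is homogeneous of degree $d$, then $|P(z)|\le\norm P\max_y|z_y|^d$. Put
\[
P_x=\EE z^{\mathcal R(x)},\qquad F=\frac1q\sum_{x\in\ZZ_q}P_x .
\]
The view on input $\vec x$ is $\prod_iP_{x_i}$, and $F$ describes a party with a uniformly random input.

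\begin{lemma}\label{lem:mix}
If $Q_1,\dots,Q_{n-1}$ and $Q'_1,\dots,Q'_{n-1}$ are mixtures of the $P_x$, then
$\norm{F\prod_iQ_i-F\prod_iQ'_i}\le2\Delta$.
\end{lemma}
\begin{proof}
Each product is the view on independent random inputs, one of which is uniform. In both cases the sum is uniform, so the two input vectors can be coupled to have equal sums.
\end{proof}

\paragraph{Characters.}
For sharing protocols we regard a point $z$ as a function on $\ZZ_q$. For a character $\chi$ of $\ZZ_q$, let $T_\chi P(z)=P(\chi z)$, where $\chi z$ is the pointwise product. The operator $T_\chi$ multiplies the coefficient of $z^S$ by $\chi(\sum_{y\in S}y)$, so it preserves norms and products. In a sharing protocol $T_\chi P_x=\chi(x)P_x$, and hence
\begin{equation}\label{eq:fourier}
T_\chi F=\frac1q\sum_x\chi(x)P_x,\qquad P_x=\sum_\chi\bar\chi(x)\,T_\chi F .
\end{equation}
For $\chi\ne1$ we may replace $P_x$ by $P_x-P_0$ in the first sum. Lemma~\ref{lem:mix} then gives
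\begin{equation}\label{eq:necessary}
|F(z)|^{n-1}|F(\chi z)|\le2\Delta\max_y|z_y|^{nk}\qquad\text{for all $z$ and all $\chi\neq1$.}
\end{equation}

\paragraph{Tools from analysis.}
Besides Cauchy's estimates and the three circles theorem, we need the following known facts.
\begin{enumerate}
\item[(A)] If $\phi$ is analytic on $|\tau|\le\frac12$, with $\phi(0)=1$ and $|\phi|\le e^a$, then $|\phi|\ge e^{-Ca}$ on a subset of $[-\frac12,\frac12]$ of measure at least $c$. This is a case of the minimum modulus theorem~\cite[Ch.~I, Theorem~11]{levin}.
\item[(B)] If $g$ is a polynomial of degree at most $d$, with $d\ge1$, and $E\subset[-1,1]$ has measure at least $a>0$, then $|g(i)|\le(C/a)^d\sup_E|g|$. This follows by Lagrange interpolation at $d+1$ points of $E$ spaced at least $a/(2d)$ apart.
\item[(C)] If $p\ge2$ and the real random variables $X,Y$ satisfy $\EE[Y\mid X]=0$, then $\norm{X+Y}_{L^p}^2\le\norm X_{L^p}^2+(p-1)\norm Y_{L^p}^2$ \cite[Proposition~2.1]{rio}.
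\end{enumerate}

\section{Uniform Shares}

The protocol of Ishai et al.\ draws $\mathcal R(x)$ uniformly from the $k$-tuples with sum $x$. It has $F=\mu^k$, where $\mu=\frac1q\sum_yz_y$ is the law of one uniform share.

\begin{lemma}[{\cite[Corollary~3.1]{improved}}]\label{lem:uniform}
For $n\ge19$ and $k\ge4$, uniform shares are $\sigma$-secure with $\sigma=\frac12\bigl((k-2)\log(n/e)-\log q\bigr)$, provided that this value is at least $1$.
\end{lemma}

Since $\sigma^*\ge0$, it follows that for all $n\ge2$ and $k\ge4$,
\begin{equation}\label{eq:baseline}
\sigma^*(n,k,q)\ge\tfrac{k-2}2\log n-O(k+\log q).
\end{equation}
A sharper analysis of the same protocol cannot raise the coefficient $\frac12$.

\begin{lemma}\label{lem:ceiling}
Uniform shares have $2\Delta\ge(4en)^{-k/2}$.
\end{lemma}
\begin{proof}
Take $\chi\ne1$ and $z=1+in^{-1/2}\re\chi$. Then $\mu(z)=1$, $|\mu(\chi z)|\ge1/(2\sqrt n)$ and $\max_y|z_y|^{nk}\le e^{k/2}$. Substitute these into~\eqref{eq:necessary}.
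\end{proof}

\section{Decoy Shares}

We first explain informally where there is room to improve, thinking of $q$ as fixed. With uniform shares, the input enters $P_x$ through the terms $(T_\chi\mu)^k$ with $\chi\neq1$. Each acts as a $k$-th order difference on the distribution of everyone else's histogram. On a smooth distribution of width $w$, such a difference has size roughly $(\sqrt k/w)^k$. Uniform shares give $w\approx\sqrt{nk}$. Shares that are strongly correlated within each party could give $w\approx k\sqrt n$, but correlating them lowers the order of the difference. We will obtain nearly the full width while giving up only an $O(1/\log n)$ fraction of the order.

To do so, each party draws most of its shares from a distribution $D$ that does not depend on its input. We call these shares \emph{decoys}, and measure their quality by
\[
\gamma(D)=\max_{\chi\ne1}\norm{D^N\,T_\chi D}.
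\]
Since $\gamma(D_1D_2)\le\gamma(D_1)\gamma(D_2)$, decoys can be produced in independent blocks. The next lemma, proved in Section~\ref{sec:decoys}, supplies the blocks.

\begin{lemma}\label{lem:block}
Let either $\Lambda=\lambda^C$ or $\Lambda=C_q\log n$, with a sufficiently large constant. For every integer $K$ with $\Lambda\le K\le N$ there is a distribution $D$ on multisets of $K$ elements of $\ZZ_q$ such that
\[
\gamma(D)\le\Bigl(\frac{\Lambda}{nK}\Bigr)^{K/2}.
\]
\end{lemma}

\section{Optimal Summation}

Algorithm~\ref{alg:lr} turns decoys into a sharing protocol by adding a few uniform shares. We first bound its security in terms of $\gamma(D)$. We then state the matching impossibility result and deduce the main theorem.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\SetKwInput{KwPub}{Public Parameters}
\caption{Local Randomizer $\mathcal R_{D,u}$}\label{alg:lr}
\KwPub{An integer $u\le k$ and a distribution $D$ on multisets of $k-u$ elements of $\ZZ_q$.}
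\KwIn{$x\in\ZZ_q$}
\KwOut{$k$ additive shares of $x$}
\BlankLine
Draw $\{y_1,\dots,y_{k-u}\}$ from $D$\;
Draw $(y_{k-u+1},\dots,y_k)$ uniformly among the tuples with sum $x-\sum_{j\le k-u}y_j$\;
\KwRet{$(y_1,\dots,y_k)$}
\end{algorithm2e}

\begin{lemma}\label{lem:reduction}
Let $u_0=4+\lceil8\log(2q)/\log n\rceil$ and $u_1=\lceil4k(\log n)/n\rceil$, and suppose $u=u_0+u_1\le k$. Then Algorithm~\ref{alg:lr} has $\Delta\le\gamma(D)+n^{-k}$.
\end{lemma}
\begin{proof}
Here $F=\mu^uD$. Expand $\prod_iP_{x_i}$ by~\eqref{eq:fourier} as a sum over tuples $(\chi_1,\dots,\chi_n)$. The terms with $\chi_1=\dots=\chi_n$ depend only on $\sum_ix_i$. Therefore
\begin{equation}\label{eq:tuples}
\Delta\le\sum_{\text{nonconstant tuples}}\Bigl\lVert\prod_iT_{\chi_i}\mu^u\Bigr\rVert\;\Bigl\lVert\prod_iT_{\chi_i}D\Bigr\rVert .
\end{equation}
Consider a tuple with $j\ge2$ distinct characters, of multiplicities $n_1\ge\dots\ge n_j$. Let $M=n!/\prod_ln_l!$ be the number of its rearrangements.

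The first norm in~\eqref{eq:tuples} is at most $M^{-u/2}$. To see this, form the character of $\ZZ_q^{nu}$ that uses each $\chi_i$ on $u$ coordinates, and average it over all permutations of the coordinates. The norm in question is the $L^1$ norm of this average under the uniform measure. The average is a mean of $(nu)!/\prod_l(n_lu)!\ge M^u$ orthonormal functions, so even its $L^2$ norm is at most $M^{-u/2}$.

If $n_1\ge N$, the second norm is at most $\gamma(D)$: apply $T_{\bar\chi}$ for the most frequent character $\chi$, and discard surplus factors, which have norm $1$. If $n_1<N$, then
\[
M=\prod_{l\ge2}\binom{n_1+\dots+n_l}{n_l}\ge2^{n-n_1}\ge2^{n/2},
\]
so $M^{-u_1/2}\le n^{-k}$. In both cases the term is at most $M^{-u_0/2}(\gamma(D)+n^{-k})$.

It remains to sum $M^{-u_0/2}$ over the tuples. Let $M_j=n(n-1)\cdots(n-j+2)$, so that $M\ge M_j\ge(n!)^{(j-1)/n}\ge n^{(j-1)/2}$. There are at most $q^j$ sets of $j$ characters, $\binom{n-1}{j-1}\le M_j$ ways to assign multiplicities to them, and $M$ tuples for each such choice. The sum is thus at most
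\[
\sum_{j=2}^nq^jM_j^{2-u_0/2}\le\sum_{j\ge2}q^j(2q)^{-2(j-1)}\le1.\qedhere
\]
\end{proof}

The following converse is proved in Section~\ref{sec:limits}. Its constant does not depend on $q$.

\begin{lemma}\label{lem:converse}
Let $\theta_*=\bigl(n(1+\kappa/\log n)\bigr)^{-1/2}$. Every sharing protocol with $k\ge2$ has $\Delta\ge C^{-k}\,n\,\theta_*^k$.
\end{lemma}

\begin{theorem}\label{thm:main}
For all $n,q\ge2$ and $k\ge4$,
\begin{equation}\label{eq:sharp}
\sigma^*(n,k,q)=\frac{k-2}2\log n+\frac k2\log\Bigl(1+\frac{\min(k,n)}{\log n}\Bigr)+O_q(k).
\end{equation}
Moreover, with an implied constant that does not depend on $q$,
\begin{equation}\label{eq:allq}
\sigma^*(n,k,q)=\frac k2\log\bigl(n\min(k,n)\bigr)+O\bigl(k\log\log(nq)+\log(nq)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Both upper bounds follow from Lemma~\ref{lem:converse}. For the lower bounds, use $\Lambda=C_q\log n$ for~\eqref{eq:sharp} and $\Lambda=\lambda^C$ for~\eqref{eq:allq}. If $\kappa<8\Lambda$, the contribution of $\kappa$ is absorbed by the error term, and~\eqref{eq:baseline} suffices.

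Otherwise $n$ and $k/\lambda$ exceed any prescribed constant, so the number $u$ of Lemma~\ref{lem:reduction} is at most $k/2$. It also satisfies $u\log n=O(\lambda+k)$. Divide the $k-u$ decoys into $\lceil(k-u)/N\rceil$ blocks of nearly equal size. Every block has size between $\kappa/8$ and $N$, so Lemma~\ref{lem:block} applies to it. As $n\kappa\le n^2$, we get
\[
\Delta\le\Bigl(\frac{8\Lambda}{n\kappa}\Bigr)^{(k-u)/2}+n^{-k}\le2n^u\Bigl(\frac{8\Lambda}{n\kappa}\Bigr)^{k/2}.
\]
Hence $\sigma^*\ge\frac k2\log(n\kappa/\Lambda)-O(\lambda+k)$. This gives~\eqref{eq:allq}. It also gives~\eqref{eq:sharp}, since in that case $\kappa\ge\log n$ and $\lambda=O_q(k)$.
\end{proof}

When $k\le n$, little is gained by leaving the class of sharing protocols. We prove this in Section~\ref{sec:arbitrary}.

\begin{theorem}\label{thm:arbitrary}
Let $k\le n$. Consider a $\sigma$-secure protocol with $k$ messages per party, over any finite message space, whose analyzer outputs the sum with probability at least $2/3$ on every input. Then $\sigma\le\frac k2\log(nk\log n)+O(k)$.
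\end{theorem}

Solving for $k$ gives the number of messages with its leading constant.

\begin{corollary}
Let $n\to\infty$, with $\log q\le n^{o(1)}$ and $\sigma/\log(nq)\to\infty$. The least number of messages per party in a $\sigma$-secure sharing protocol is
\[
(2+o(1))\,\frac{\sigma}{\log\bigl(n\min(\sigma,n)\bigr)},
\]
whereas for uniform shares it is $(2+o(1))\,\sigma/\log n$. If $\sigma\le n$, the displayed expression is also the least number among all protocols that are correct with probability at least $2/3$.
\end{corollary}
\begin{proof}
The error term in~\eqref{eq:allq} is $o(k\log n)+o(\sigma)$. The least $k$ is therefore of order $\sigma/\log n$, and for such $k$ we have $\log\min(k,n)=\log\min(\sigma,n)+o(\log n)$. This proves the first claim. The others follow in the same way from Lemmas~\ref{lem:uniform} and~\ref{lem:ceiling} and Theorem~\ref{thm:arbitrary}.
\end{proof}

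The hypothesis on $q$ covers the modulus $\lceil2n^{3/2}\rceil$ used in~\cite{bbgn}.

\section{Constructing the Decoys}\label{sec:decoys}

This section proves Lemma~\ref{lem:block}. For $y\ne0$ and an integer $X\ge1$, let
\[
U_{y,X}=\frac1X\sum_{j=0}^{X-1}z_y^jz_0^{X-1-j}.
\]
This is the law of $X-1$ shares, of which a uniformly random number equal $y$ and the rest equal $0$. Such groups of shares widen the histogram, as the following standard estimate shows.

\begin{lemma}\label{lem:interval}
$\bigl\lVert(z_0-z_y)\prod_{i=1}^mU_{y,X_i}\bigr\rVert\le C\bigl(1+\sum_i(X_i^2-1)\bigr)^{-1/2}$.
\end{lemma}
\begin{proof}
The coefficients of the product form a log-concave probability mass function with variance $V=\sum_i(X_i^2-1)/12$. Let $a$ be its largest value. By unimodality, the left-hand side equals $2a$. At distance $\ell=\lceil2/a\rceil$ from the mode the mass function is at most $a/2$, so by log-concavity it is at most $a2^{-\lfloor s/\ell\rfloor}$ at distance $s$. Thus $1+V\le Ca\ell^3\le C/a^2$.
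\end{proof}

In both constructions we put $m=\lfloor N/K\rfloor\ge n/(4K)$. We then split $K$ copies of $D^m$ off $D^N$ and pair them with linear factors of $T_\chi D$.

\begin{proof}[Proof of Lemma~\ref{lem:block} for $\Lambda=\lambda^C$]
When $q$ is large we cannot widen every coordinate of the histogram, so we confine the decoys to a set of size $\lambda^{O(1)}$. Let $\ell=\lceil6\lambda^2\rceil$, $h=\lceil4\lambda^5\rceil$ and $\beta=1/(4\lambda^2)$.

Call a unit $a\in\ZZ_q^\times$ \emph{bad} for $\chi\ne1$ if $\chi(a)=e^{2\pi i\xi}$ with $|\xi|\le\beta$. If $\chi$ has order $d$ and $a$ is a uniform unit, then $\chi(a)$ is uniform among the $\varphi(d)$ primitive $d$-th roots of unity. At most $2\beta d$ of these are of the above form, and $d/\varphi(d)\le1+\log d\le\lambda$. So $a$ is bad with probability at most $1/(2\lambda)$. By the Chernoff bound, the probability that more than $\ell/\lambda$ of $\ell$ independent units are bad for $\chi$ is at most $e^{-\ell/(6\lambda)}\le1/(nq)$. We can therefore fix units $a_1,\dots,a_\ell$ of which at most $\ell/\lambda$ are bad for each $\chi\neq1$.

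Let $w_b=\binom hb2^{-h}$ and $\nu_j=\sum_{b=0}^hw_bz_{ba_j}$. Let $I$ be the set of nonzero elements $ba_j$ that occur, so that $|I|\le\ell h$. Put $s=\lfloor(1-1/\lambda)K/\ell\rfloor$ and $X=\lfloor K/(\lambda\ell h)\rfloor$. Since $K\ge\Lambda$, we have $X\ge2$ and $\ell\le K/\lambda$. Define $D$ to be
\[
\prod_{j=1}^\ell\nu_j^s\;\prod_{y\in I}U_{y,X},
\]
padded to degree $K$ by a power of $z_0$.

Fix $\chi\ne1$. We have
\[
T_\chi\nu_j=\Bigl(\frac{1+\chi(a_j)}2\Bigr)^hz_0+\sum_bw_b\,\chi(ba_j)\,(z_{ba_j}-z_0).
\]
If $a_j$ is not bad, the first coefficient has modulus at most $e^{-h\pi^2\beta^2/2}\le1/n$. Lemma~\ref{lem:interval} then gives
\[
\norm{D^m\,T_\chi\nu_j}\le\frac1n+\frac C{X\sqrt m}\le\eta:=\frac{\lambda^{C'}}{\sqrt{nK}}
\]
for an absolute constant $C'$. The number $K'$ of such linear factors in $T_\chi D$ satisfies $K\ge K'\ge s\ell(1-1/\lambda)\ge K(1-3/\lambda)$. All other factors have norm $1$. As $\eta\ge1/n$,
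\[
\norm{D^N\,T_\chi D}\le\eta^{K'}\le\eta^Kn^{3K/\lambda}\le(8\eta)^K.\qedhere
\]
\end{proof}

For fixed $q$, setting aside $K/\log n$ shares in this way creates width only $K/\log n$. The optimal width is $K/\sqrt{\log n}$. We reach it by reweighting uniform shares with a polynomial of low degree.

\begin{proof}[Proof of Lemma~\ref{lem:block} for $\Lambda=C_q\log n$]
Let $J=\lfloor K/q\rfloor$ and $r=\lfloor J/\log n\rfloor$. For $C_q$ large we have $1\le r\le J/2$. Fix $y\ne0$. Let $S$ consist of $J$ independent uniform shares, let $X$ be the number of zeros in $S$ minus the number of $y$'s, and let $L=(\EE X^{2r})^{1/(2r)}$.

The variable $X$ is a sum of $J$ independent symmetric variables of variance $2/q$. Keeping only the terms of $\EE X^{2r}$ in which $r$ of them appear twice each, we find
\[
L^{2r}\ge\binom Jr\frac{(2r)!}{2^r}\Bigl(\frac2q\Bigr)^r\ge\Bigl(\frac{rJ}{2q}\Bigr)^r .
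\]
So $L\ge c_qK/\sqrt{\log n}$, and in particular $L\ge4$.

Let $\widetilde\PP$ be the law of $S$ reweighted by the density $2L^{-2r}X^{2r}\mathbf 1_{X>0}$. Let $S^\circ$ be $S$ with $X$ zeros removed. Define
\[
D_y=\widetilde\EE\bigl[z^{S^\circ}U_{y,X}\bigr],\qquad D=\mu^{K-(q-1)(J-1)}\prod_{y\ne0}D_y .
\]
Each $D_y$ is a distribution on $J-1$ shares, so $D$ is a distribution on $K$ shares.

We first show that $D_y^m$ is wide. Let $X_1,\dots,X_m$ be independent copies of $X$ under $\widetilde\PP$. Note that $\widetilde\EE[1/X]=L^{-2r}\EE|X|^{2r-1}\le1/L$ and $\widetilde\PP(X=1)\le L^{-2}$. The probability that more than half of the $X_i$ equal $1$ is at most $(2/L)^m\le2/(L\sqrt m)$. Outside this event $\sum_i(X_i^2-1)\ge\frac35\sum_iX_i^2$. Also $(\sum_iX_i^2)^{-1/2}\le m^{-3/2}\sum_i1/X_i$, by the inequality between quadratic and harmonic means. Averaging Lemma~\ref{lem:interval} therefore gives $\norm{(z_0-z_y)D_y^m}\le C/(L\sqrt m)$. For $\chi\ne1$ we have $T_\chi\mu=\frac1q\sum_y\chi(y)(z_y-z_0)$, and so
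\begin{equation}\label{eq:eta}
\norm{D^m\,T_\chi\mu}\le\eta:=C'_q\sqrt{\frac{\log n}{nK}},\qquad C'_q\ge1 .
\end{equation}

Next we show that $D_y$ is divisible by a high power of $\mu$. Let $\partial=z_0\frac{\partial}{\partial z_0}-z_y\frac{\partial}{\partial z_y}$, so that $\partial^{2r-1}\mu^J=\EE[X^{2r-1}z^S]$. Pair each $S$ having $X>0$ with the multiset $S'$ obtained by exchanging the values $0$ and $y$. Since $z^S-z^{S'}=(z_0-z_y)\,X\,z^{S^\circ}U_{y,X}$, we obtain
\[
\partial^{2r-1}\mu^J=\tfrac12L^{2r}(z_0-z_y)D_y .
\]
On the other hand $\partial^j\mu^J=\mu^{J-j}Q_j$, where $Q_0=1$ and $Q_{j+1}=(J-j)(\partial\mu)Q_j+\mu\,\partial Q_j$. By induction $Q_j$ is homogeneous of degree $j$ and $\norm{Q_j}\le J^j$. As $z_0-z_y$ is coprime to $\mu$, it divides $Q_{2r-1}$. This division multiplies the norm by at most the degree $2r-1\le J$, as one sees by writing $Q_{2r-1}=Q_{2r-1}-Q_{2r-1}|_{z_y=z_0}$ and treating each monomial separately. Hence
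\[
D_y=\mu^{J-2r+1}R_y,\qquad\norm{R_y}\le J^{2r}\le n^{2r}\le4^J .
\]

It follows that $D=\mu^{K'}R$ with $K\ge K'\ge K(1-2/\log n)$ and $\norm R\le4^K$. From~\eqref{eq:eta} and $\eta\ge1/n$ we conclude that
\[
\norm{D^N\,T_\chi D}\le4^K\eta^{K'}\le4^K\eta^Kn^{2K/\log n}=(16\eta)^K.\qedhere
\]
\end{proof}

\section{Limits of Summation by Shuffling}\label{sec:limits}

We now prove Lemma~\ref{lem:converse}. We define a width $L$ for an arbitrary sharing protocol and bound the security in terms of $L$. We then show that a very secure protocol cannot have large width.

Let $y_1,\dots,y_k$ be the shares of a party with uniform input, so that $F(z)=\EE\prod_jz_{y_j}$. Let $Z_\chi=\sum_j\chi(y_j)$, and put
\[
p=k/\kappa=\max(1,k/n),\qquad d=p+k/\log n,\qquad L_*=\sqrt{kd}.
\]
Let $L$ be the smallest number $L\ge L_*$ such that
\begin{equation}\label{eq:width}
\EE\exp\bigl(p|Z_\chi|/L\bigr)\le e^p\qquad\text{for all }\chi\ne1 .
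\end{equation}
Write $t=L/L_*$. Since $|Z_\chi|\le k$, we have $1\le t\le\sqrt{\log n}$. Set
\[
\theta=\frac{\sqrt{pk/n}}{L}=\frac{\theta_*}{t}\le\frac1{\sqrt n}.
\]
Finally, let $\mathcal B$ be the set of functions $\sum_{\psi\ne1}s_\psi\psi$, where $\psi$ ranges over the nontrivial characters and the $s_\psi$ are complex numbers with $\sum|s_\psi|\le1$. This set is convex and closed under conjugation.

The first step is to find points at which~\eqref{eq:necessary} is informative.

\begin{lemma}\label{lem:point}
For every character $\chi$ and every $v\in\theta\mathcal B$ there is a point $z$ with
\[
\max_y|z_y|\le e^{1/n},\qquad|F(z)|\ge e^{-Ck/n},\qquad|F(\chi(1+v))|\le C^k|F(\chi z)| .
\]
\end{lemma}
\begin{proof}
Write $v=i\theta(\rho_1+i\rho_2)$ with real-valued $\rho_1,\rho_2\in\mathcal B$. Let $v_\tau=i\theta(\tau\rho_2-\tau^2\rho_1)$. This curve passes through $0$ at $\tau=0$ and through $v$ at $\tau=i$. It is purely imaginary for real $\tau$, and it lies in $\theta\mathcal B$ for complex $|\tau|\le\frac12$. Put $\phi(\tau)=F(1+v_\tau)F(1-v_\tau)$, so that $\phi(0)=1$.

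Fix $|\tau|\le\frac12$ and let $W=\re\sum_jv_\tau(y_j)$. From $|1+w|\le\exp(\re w+|w|^2/2)$ and the convexity of $\cosh$,
\[
|\phi(\tau)|\le e^{k\theta^2}\,\EE e^W\,\EE e^{-W}\le e^{k/n}(\EE\cosh W)^2\le e^{k/n}\max_{\psi\ne1}\bigl(\EE\cosh(\theta|Z_\psi|)\bigr)^2 .
\]
If $k\ge n$, then $\theta=p/L$, and the last expectation is at most $e^{k/n}$ by~\eqref{eq:width}. If $k<n$, then $p=1$ and $\theta=\sqrt{k/n}/L$. In this case the inequality $\cosh(ax)\le1+a^2(e^x-1)$, valid for $0\le a\le1$ and $x\ge0$, bounds the expectation by $1+(e-1)k/n$. In both cases $|\phi(\tau)|\le e^{5k/n}$.

For real $\tau$ we have $\phi(\tau)=|F(1+v_\tau)|^2$. By (A) there is a set $E\subset[-\frac12,\frac12]$ of measure at least $c$ on which $z=1+v_\tau$ satisfies the second inequality of the lemma. It also satisfies the first, because $|z_y|^2\le1+\theta^2$. Applying (B) to the polynomial $\tau\mapsto F(\chi(1+v_\tau))$, of degree at most $2k$, yields a $\tau\in E$ for which the third holds.
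\end{proof}

\begin{lemma}\label{lem:narrow}
If $k\ge2$, then $\Delta\ge C^{-k}n\theta^k$.
\end{lemma}
\begin{proof}
Fix $\chi\ne1$. The polynomial $s\mapsto F(\chi+s)$ has leading term $s^k$, so $|F(\chi+s)|\ge\theta^k$ for some $|s|=\theta$. Lemma~\ref{lem:point} with $v=s\bar\chi$ gives a point $z$ with $|F(\chi z)|\ge C^{-k}\theta^k$ and $e^{-Ck/n}\le|F(z)|\le e^{k/n}$.

For $|w|=1$, drawing the input $x$ with probability $(1+\re(w\chi(x)))/q$ gives the mixture $Q=F+\frac12(wT_\chi F+\bar wT_{\bar\chi}F)$. Let $\alpha=Q(z)/F(z)-1$. Averaging $\bar w\alpha$ over the unit circle shows that for some $w$,
\[
|\alpha|\ge\frac{|F(\chi z)|}{2|F(z)|}\ge C^{-k}\theta^k .
\]
By Lemma~\ref{lem:mix}, $\norm{Q^jF^{n-j}-F^n}\le2\Delta$ for $0\le j<n$. Evaluating at $z$ gives $|(1+\alpha)^j-1|\le C_0^k\Delta$ for an absolute constant $C_0$. If $C_0^k\Delta\ge\frac12$ we are done, as $n\theta^k\le1$. Otherwise each $(1+\alpha)^j$ has real part at least $\frac12$, and
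\[
C_0^k\Delta\ge|(1+\alpha)^{n-1}-1|=|\alpha|\,\Bigl|\sum_{j=0}^{n-2}(1+\alpha)^j\Bigr|\ge\frac{n-1}2|\alpha| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:wide}
If $\Delta\le n\theta_*^k$, then $t\le C$.
\end{lemma}
\begin{proof}
Since $t\le\sqrt{\log n}$, we may assume $n\ge16$. Lemma~\ref{lem:point} and~\eqref{eq:necessary} give
\begin{equation}\label{eq:small}
|F(\chi(1+v))|\le C_1^k\Delta\qquad\text{for all $\chi\ne1$ and $v\in\theta\mathcal B$,}
\end{equation}
with $C_1$ absolute. Let $A=(2C_1)^k\Delta\theta^{-k}$. By hypothesis $A\le n(2C_1t)^k$. Fix $\chi\ne1$ and expand
\[
F(a_0+a_1\chi+a_2\bar\chi)=\sum_{j,l}h_{jl}\,a_0^{k-j-l}a_1^ja_2^l .
\]

We claim that $|h_{jl}|\le A\theta^{(j+l)/2}$. Suppose first that $\chi^2\ne1$. Apply~\eqref{eq:small} with $v=a_0\bar\chi+a_2\bar\chi^2$ and $|a_0|=|a_2|=\theta/2$. Cauchy's estimates give $|h_{jl}|\le A\theta^j$. Exchanging $\chi$ and $\bar\chi$ gives $|h_{jl}|\le A\theta^l$, and the claim follows. If $\chi^2=1$, taking $v=a_0\chi$ with $|a_0|=\theta$ gives $|h_{j0}|\le2^{-k}A\theta^j$, and the claim follows from $h_{jl}=\binom{j+l}{j}h_{j+l,0}$. In particular $A\ge h_{00}=1$.

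For $|w|=1$ let $f(\tau)=F(1+\tau\re(w\chi))$. By the claim, $|f(\tau)|\le A\sum_{j,l}2^{-j-l}\le4A$ whenever $|\tau|\le n^{1/4}\le\theta^{-1/2}$. For real $s$ we also have $|f(is)|\le e^{ks^2/2}$. Let $b=\frac14\sqrt{d/k}\le\frac12$. The function $\zeta\mapsto f(b(\zeta-1/\zeta))$ is then bounded by $e^{2kb^2}$ on $|\zeta|=1$ and by $4A$ on $|\zeta|=n^{1/4}$. The three circles theorem at $\zeta=(1+\sqrt5)/2<2$ gives
\[
\ln f(b)\le2kb^2+\frac{4\ln(4A)}{\log n}\le Cd\ln(2t).
\]

On the other hand, $1+x\ge e^{x-x^2}$ for $|x|\le\frac12$, so $f(b)\ge e^{-kb^2}\EE\exp(b\re(wZ_\chi))$. One of $w=\pm1,\pm i$ always has $\re(wZ_\chi)\ge|Z_\chi|/2$. Summing over these four values, we get
\[
\EE\exp(b|Z_\chi|/2)\le e^{d'},\qquad d'=C_2\,d\ln(2t),
\]
where the absolute constant $C_2$ is large enough that $d'\ge p$. Raising this to the power $p/d'$ and using Jensen's inequality shows that~\eqref{eq:width} holds with $2d'/b=8C_2\ln(2t)L_*$ in place of $L$. By minimality, $t\le\max(1,8C_2\ln(2t))$, which bounds $t$.
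\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
If $\Delta>n\theta_*^k$ there is nothing to prove. Otherwise $\theta\ge\theta_*/C$ by Lemma~\ref{lem:wide}, and Lemma~\ref{lem:narrow} gives the result.
\end{proof}

\subsection{Arbitrary Protocols}\label{sec:arbitrary}

A general protocol has no characters to work with, and its message space may be huge. We instead construct, from the view, an unbiased estimator of a statistic of one party's messages, and bound its moments.

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Correctness on the inputs $(0,0,\dots,0)$ and $(1,0,\dots,0)$ implies that $P_0$ and $P_1$ are at statistical distance at least $\frac13$. We work in the Banach algebra of power series in $(z_y)_{y\in\mathbb Y}$ with finite norm. Summing the coefficients over a suitable set of monomials gives a linear functional $\Phi$ of norm at most $1$ with $\Phi(P_0)-\Phi(P_1)\ge\frac13$.

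For a polynomial $h$ and $s\in\mathbb C$, let $h[s]$ be the result of substituting $1+s(z_y-1)$ for every $z_y$. If $h$ is a distribution on multisets of size $k$ and $|s|\le1/(8k)$, then
\[
\norm{h[s]-1}\le(1+2|s|)^k-1\le3k|s|\le\tfrac38 .
\]
So on this disc $F[s]$ has an inverse of norm at most $\frac85$, which is analytic in $s$. For a view $V$, let $\Psi(V)$ be the sum of the Taylor coefficients of orders $0,\dots,k$ of the function
\[
s\longmapsto\Phi\bigl(z^V[s]\,F[s]^{-(n-1)}\bigr).
\]
Suppose that the first party has input $x$ and the others have independent uniform inputs. Then $V$ has law $P_xF^{n-1}$, and the expectation of the function above is $\Phi(P_x[s])$. This is a polynomial of degree at most $k$ in $s$, and $P_x[1]=P_x$. Hence $\EE\Psi(V)=\Phi(P_x)$.

We now bound the moments of $\Psi(V)$. In this proof let $p=1+\log n$ and $r=1/(8\sqrt{pnk})$. Then $r\le1/(8k)$ because $k\le n$. Fix $|s|=r$, and let $S_j$ be the multiset sent by party $j$. We have $z^V[s]F[s]^{-(n-1)}=\Pi_n$, where
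\[
\Pi_1=z^{S_1}[s],\qquad\Pi_j=\Pi_{j-1}(1+Y_j),\qquad Y_j=\bigl(z^{S_j}[s]-F[s]\bigr)F[s]^{-1}.
\]
Each $Y_j$ has mean zero and norm at most $10kr$, and is independent of $\Pi_{j-1}$.

Let $m_j$ be the supremum of $\norm{\ell(\Pi_j)}_{L^p}$ over real-valued, real-linear functionals $\ell$ of norm at most $1$. Then $m_1\le2$. The variable $\ell(\Pi_{j-1}Y_j)$ has mean zero given $\Pi_{j-1}$. Conditioning on $Y_j$ instead shows that its $L^p$ norm is at most $10kr\,m_{j-1}$. By (C),
\[
m_j^2\le(1+100pk^2r^2)\,m_{j-1}^2,\qquad\text{so}\qquad m_n\le2e^k .
\]
Thus $\norm{\Phi(\Pi_n)}_{L^p}\le4e^k$ for every $|s|=r$. Cauchy's integral formula and Minkowski's inequality give $\norm{\Psi(V)}_{L^p}\le4e^k\sum_{j\le k}r^{-j}\le8(e/r)^k$.

Let $\pi_0$ and $\pi_1$ be the mass functions of $V$ for $x=0$ and $x=1$. By Lemma~\ref{lem:mix}, $\sum_V|\pi_0(V)-\pi_1(V)|\le2\Delta$. H\"older's inequality, together with $|\pi_0-\pi_1|\le\pi_0+\pi_1$, yields
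\[
\tfrac13\le\sum_V|\Psi(V)|\,|\pi_0(V)-\pi_1(V)|\le(2\Delta)^{1-1/p}\cdot16(e/r)^k .
\]
Therefore $\log(1/\Delta)\le(1+1/\log n)\bigl(\frac k2\log(pnk)+O(k)\bigr)$. As $\log(pnk)=O(\log n)$, the theorem follows.
\end{proof}

\begin{remark}
The saving in Theorem~\ref{thm:main} is a constant factor only when $\sigma$ is at least a power of $n$. For $k=O(\log n)$ and fixed $q$, the theorem says instead that uniform shares are optimal up to $O(1)$ bits of security per message. Our results concern exact summation, and we claim no improvement for differentially private summation, where other methods are available~\cite{pure,gkmps}. We do not know whether protocols with very large message spaces can beat all sharing protocols when $k$ is much larger than $n$.
\end{remark}

\section{Exact Constants for Two Parties}

The analysis in~\cite{bbgn} rests on the case $n=2$, where the error term of Theorem~\ref{thm:main} hides the answer. For $q=2$ and odd $k$ this case can be solved exactly.

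Set $z_0=1$ and $z_1=t$. A sharing protocol is then a pair of probability generating polynomials of degree at most $k$, with $P_0$ even and $P_1$ odd, and $\Delta=\frac12\norm{P_0^2-P_1^2}$. Uniform shares have $P_0\pm P_1=2^{1-k}(1\pm t)^k$, so $\Delta=2^{1-k}$.

The Butterworth polynomial $B_k$ of filter design~\cite{butterworth} is the monic polynomial whose roots are the $k$ roots of $1+(-t^2)^k$ with negative real part. Its real irreducible factors have the form $t+1$ or $t^2+at+1$ with $a>0$. So it has positive coefficients, and $B_k(t)B_k(-t)=1+(-t^2)^k$.

\begin{theorem}
For $n=q=2$, every sharing protocol has $\Delta\ge4/B_k(1)^2$. For odd $k$, equality holds when $P_0$ and $P_1$ are the even and odd parts of $2B_k(t)/B_k(1)$. Consequently, for odd $k$,
\[
\sigma^*(2,k,2)=2\log B_k(1)-2=\frac{4G}{\pi\ln2}\,k-2+O(1/k),
\]
where $G=0.91596\ldots$ is Catalan's constant and the error term is nonnegative.
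\end{theorem}
\begin{proof}
Let $\omega$ be the probability measure $dy/(\pi(1+y^2))$ on $\mathbb R$. Poisson's formula gives $\int\ln|iy-a|\,d\omega=\ln\max(|1-a|,|1+a|)$ for $a\in\mathbb C$. Hence every nonzero polynomial $f$ satisfies $\ln|f(1)|\le\int\ln|f(iy)|\,d\omega$, with equality if no root has positive real part. In particular,
\begin{equation}\label{eq:butter}
\ln B_k(1)^2=\int\ln(1+y^{2k})\,d\omega .
\end{equation}

Now let $f=P_0+P_1$, and write $h(t)=f(t)f(-t)=P_0^2-P_1^2=\sum_{j=0}^kh_jt^{2j}$. Then $f(1)=2$ and $|f(iy)|^2=h(iy)$. By Jensen's inequality,
\[
\ln\frac4{B_k(1)^2}\le\int\ln\frac{h(iy)}{1+y^{2k}}\,d\omega\le\ln\sum_j|h_j|\int\frac{y^{2j}}{1+y^{2k}}\,d\omega .
\]
The measure $\omega$ is invariant under $y\mapsto1/y$, so the integrals for $j$ and $k-j$ are equal. Since $y^{2j}+y^{2k-2j}\le1+y^{2k}$, each is at most $\frac12$. The right-hand side is thus at most $\ln(\norm h/2)=\ln\Delta$.

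For odd $k$ we have $B_k(-1)=0$, so the even and odd parts of $2B_k/B_k(1)$ both have total mass $1$. They give $h=4(1-t^{2k})/B_k(1)^2$, which attains the bound.

Finally, $\int_1^\infty\frac{\ln y}{1+y^2}\,dy=G$, so the integral in~\eqref{eq:butter} equals
\[
\frac{4Gk}\pi+\frac4\pi\int_0^1\frac{\ln(1+y^{2k})}{1+y^2}\,dy .
\]
The second term lies between $0$ and $1/k$.
\end{proof}

Boyd~\cite{boyd} proved that the product of the maximum moduli on the unit circle of two polynomials of total degree $d$ is at most $(1.79162\ldots)^d=e^{2Gd/\pi}$ times that of their product. This already gives $\Delta\ge2e^{-4Gk/\pi}$. The theorem adds the exact value and a protocol that attains it.

For example, $B_3=1+2t+2t^2+t^3$. So with three messages, a party holding $x$ should send $\{x,x,x\}$ with probability $\frac13$ and $\{x,1-x,1-x\}$ otherwise. This gives $\Delta=\frac19$, against $\frac14$ for uniform shares. For $\sigma=40$ the optimal protocol sends $25$ messages per party, where uniform shares need $41$.

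\begin{thebibliography}{99}

\bibitem{ar}
N.~Alon and Y.~Roichman.
Random Cayley graphs and expanders.
\emph{Random Structures \& Algorithms}, 5, 1994.

\bibitem{bbgn}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
Differentially private summation with multi-message shuffling.
arXiv:1906.09116, 2019.

\bibitem{improved}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
Improved summation from shuffling.
arXiv:1909.11225, 2019.
See also: Private summation in the multi-message shuffle model. In \emph{CCS}, 2020.

\bibitem{bst}
C.~Ben\'itez, Y.~Sarantopoulos, and A.~Tonge.
Lower bounds for norms of products of polynomials.
\emph{Math. Proc. Cambridge Philos. Soc.}, 124, 1998.

\bibitem{boyd}
D.~W. Boyd.
Two sharp inequalities for the norm of a factor of a polynomial.
\emph{Mathematika}, 39, 1992.

\bibitem{butterworth}
S.~Butterworth.
On the theory of filter amplifiers.
\emph{Experimental Wireless and the Wireless Engineer}, 7, 1930.

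\bibitem{pure}
B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Velingker.
Pure differentially private summation from anonymous messages.
In \emph{ITC}, 2020. arXiv:2002.01919.

\bibitem{gkmps}
B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Sinha.
Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message.
In \emph{ICML}, 2021. arXiv:2109.13158.

\bibitem{gmpv}
B.~Ghazi, P.~Manurangsi, R.~Pagh, and A.~Velingker.
Private aggregation from fewer anonymous messages.
In \emph{Eurocrypt}, 2020. arXiv:1909.11073.

\bibitem{ikos}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
Cryptography from anonymity.
In \emph{FOCS}, pages 239--248, 2006.

\bibitem{levin}
B.~Ya. Levin.
\emph{Distribution of Zeros of Entire Functions}.
American Mathematical Society, revised edition, 1980.

\bibitem{rio}
E.~Rio.
Moment inequalities for sums of dependent random variables under projective conditions.
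\emph{J. Theoret. Probab.}, 22, 2009.

\end{thebibliography}

\end{document}
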